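# When Is Synthetic Data Augmentation Only a Threshold Shift?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a correct logistic model, adding perfect minority samples changes the intercept and nothing else. We ask which generators have this property when the model is wrong, and we classify them under first-moment assumptions alone. One such generator always exists: it resamples the observations of both classes in proportion to their fitted minority probabilities. Every other one must share its score distribution and its conditional feature means. In particular, perfect augmentation is only a threshold shift if and only if the raw fit is multicalibrated. The classification is stable, with a sharp logarithmic modulus. We then determine how perfect augmentation moves the ranking for elliptical classes. If the ranking moves at all, precision falls at every recall up to one half. For Gaussian classes, an explicit synthetic size attains the best linear AUROC, and full balancing retains a sharp fraction $1/\sqrt2$ of the best probit-scale AUROC.

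## 1 Introduction

**Augmentation and Threshold Shifts.** Empirical studies often find that the benefits of oversampling can be reproduced by moving the decision threshold (van den Goorbergh et al., 2022; Hassanat et al., 2026). Ma, Lyu and Zhang (2026) explain this for well-specified scores. There, ideal augmentation preserves the likelihood-ratio ordering, and with it AUROC, AUPRC and the best-threshold metrics. For misspecified scores, they give sufficient conditions for a change of class weight to improve the ordering. Their analysis suggests two further questions:

> *Under misspecification, which synthetic distributions do nothing except move the threshold?*

and

> *When a perfect generator does change the ranking, where does the ranking go?*

**Intercept Invariance.** The slopes of a correct logistic model are unaffected by class-dependent sampling (Anderson, 1972; Prentice and Pyke, 1979). Under misspecification this generically fails (Xie and Manski, 1989; Fithian and Hastie, 2014). For an unrestricted learner, Hassanat et al. (2026, Lemma C) observe that augmentation shifts the logit by a constant exactly when the generator is the true minority law.

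Two constructions that preserve a misspecified fit are known, and both are relatives of our Theorem 1. Fithian and Hastie (2014) subsample according to a pilot fit. Glasserman and Li (2021, §5.2) upsample from a tilted majority law in the infinitely imbalanced limit. We know of no earlier classification for restricted models.

**Linear Scores with Unequal Covariances.** For Gaussian classes, Anderson and Bahadur (1962) described the admissible linear classifiers, and Su and Liu (1993) found the linear score with the largest AUROC. That score is recovered by fully rebalanced linear discriminant analysis (Xue and Hall, 2015) and by the exponential loss (Jin et al., 2024). For logistic regression, Owen (2007) found the infinitely imbalanced limit. Fithian and Hastie (2014, Example 2) illustrated numerically that rebalancing changes the precision–recall curve. Ma and Zhang (2026) optimize the synthetic size for the balanced training loss, which is not a ranking criterion.

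### 1.1 Our Contributions

First, we classify all generators that act as threshold shifts (Theorems 1 and 2). Nothing is assumed about the intercept, and its value is part of the conclusion. For a perfect generator, this gives an exact converse to case-control invariance: the required property is multicalibration, which is weaker than correct specification.

Second, we prove a quantitative form of the classification and show that its logarithmic modulus cannot be improved (Theorem 3).

Third, for elliptical classes we show that perfect augmentation traverses the Anderson–Bahadur arc exactly once, in a fixed direction (Theorem 4).

Finally, for Gaussian classes we obtain the AUROC-optimal synthetic size, the sharp guarantee for full balancing, and a regime in which AUROC and AUPRC always move in opposite directions (Theorems 5–7).

**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat the two questions, and Section 5 discusses limitations. All proofs are in the supplement.

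## 2 Notation and Problem Formulation

**Notation.** We write $P[f]=\int f\,dP$, $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\log(1+e^u)$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$, and $N$ is a standard normal variable.

**Learning Objectives.** Let $P_0$, $P_1$ and $P_{\rm syn}$ be the majority, minority and synthetic laws on $\mathcal X$, with sample sizes $n_0$, $n_1$ and $\tilde n$. Scores are on the logit scale. Up to normalization, the augmented risk of Ma, Lyu and Zhang (2026) with logistic loss is
$$
\mathcal R_{\tilde n}(s)=n_0P_0[\ell(s)]+n_1P_1[\ell(-s)]+\tilde n\,P_{\rm syn}[\ell(-s)].
$$
We allow real $\tilde n\ge0$. The three laws may be empirical distributions.

Let $T$ minimize the raw risk $\mathcal R_0$ over a class closed under adding constants. Put $p=\sigma(T)$ and $M=n_0P_0+n_1P_1$. Optimality of the intercept gives $M[p]=n_1$, so
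$$
Q(dx)=p(x)\,M(dx)/n_1
$$
is a probability law. We call it the *model-implied generator*. It equals $P_1$ if and only if $p$ is the true posterior under the training mixture.

**Neutral Generators.** A number $\tilde n>0$ is a *shift size* if $T+a$ minimizes $\mathcal R_{\tilde n}$ for some constant $a$. The generator is *neutral* if every $\tilde n>0$ is a shift size.

**Population Evaluation Metrics.** Let $\pi_0,\pi_1$ be the test priors and $K=\pi_0/\pi_1$. If a score has false-positive rate $q(r)$ at recall $r$, its precision there is $r/(r+Kq(r))$, and
$$
\mathrm{AUPRC}=\int_0^1\frac{r\,dr}{r+Kq(r)},\qquad \mathrm F_1^*=\sup_r\frac{2r}{1+r+Kq(r)}.
$$
We write $\mathrm{AUC}$ for the area under the ROC curve.

## 3 Neutral Generators under Arbitrary Misspecification

### 3.1 Existence and Classification

A neutral generator exists even for nonconvex classes such as neural networks.

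**Theorem 1 (A Neutral Generator Always Exists).** *Let $\mathcal S$ be a class of $M$-integrable scores closed under adding constants, and let $T$ minimize $\mathcal R_0$ over $\mathcal S$. If $P_{\rm syn}=Q$, then for every $\tilde n>0$ the score $T+\log(1+\tilde n/n_1)$ minimizes $\mathcal R_{\tilde n}$ over $\mathcal S$, uniquely up to $M$-null sets.*

For the converse we use a linear class of any dimension.

**Assumption 1 (Linear Score Class).** The class is a vector space $V$ containing the constants. Its members are integrable under $P_0$, $P_1$ and $P_{\rm syn}$, and $T$ minimizes $\mathcal R_0$ over $V$.

**Theorem 2 (Classification of Neutral Generators).** *Under Assumption 1, the following are equivalent.*

1. *There is a countable set $\mathcal N$ of shift sizes with $\sum_{\tilde n\in\mathcal N}(1+\tilde n)^{-1}=\infty$.*
2. *For every $Z\in V$ and every Borel set $A\subseteq\mathbb R$,*
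$$P_{\rm syn}[Z\,\mathbf 1\{T\in A\}]=Q[Z\,\mathbf 1\{T\in A\}].$$
3. *For every $\tilde n>0$, the score $T+\log(1+\tilde n/n_1)$ minimizes $\mathcal R_{\tilde n}$.*

Condition 1 holds if all large integers are shift sizes, or if some bounded interval contains infinitely many shift sizes. Condition 2 says that $P_{\rm syn}$ and $Q$ give $T$ the same law and give each feature the same conditional mean given $T$. Thus the reference distribution for leaving the fit unchanged is $Q$, which need not be close to $P_1$.

For a nonconvex class, condition 2 remains necessary on every subspace satisfying Assumption 1. The last layer of a network is one example.

The difficulty is that the intercept is unknown at every size. Eliminating it leaves an equation that is nonlinear in the two distributions. We rewrite that equation as a balance condition for a positive symmetric kernel and apply a maximum principle.

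**Corollary 1 (Perfect Generators).** *Under Assumption 1, let $(X,Y)$ follow the training mixture, with $\mathbb P(Y=1)=n_1/(n_0+n_1)$. The generator $P_1$ is neutral if and only if*
$$
\mathbb E[(Y-p)Z\mid T]=0\qquad\text{for all }Z\in V. \tag{1}
$$
*In that case, for each $s\in V$, the score $g=\mathbb E[s\mid T]$ satisfies $P_i[L(g)]\le P_i[L(s)]$ for $i=0,1$ and every convex $L$.*

Condition (1) is exact multicalibration with respect to $V$ (Hébert-Johnson et al., 2018). The last assertion is the omniprediction argument of Gopalan et al. (2022). So if perfect augmentation only moves the threshold, then no convex loss and no class weight can produce a score in $V$ with lower risk than every function of the raw score.

**Example 1 (Neutral but Misspecified).** Under $P_i$, let $X_1\sim N(i,1)$ and $X_2\sim N(0,1+i)$ be independent. Let $V$ be the affine functions. The log likelihood ratio is quadratic, but $P_1$ is neutral.

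**Corollary 2 (Bootstrap and SMOTE).** *Let $P_0,P_1$ be empirical distributions, let $V$ be the affine functions, and suppose the raw fit exists. Suppose some majority point has a lower raw score than every minority point. Then no generator supported on the convex hull of the minority sample is neutral.*

### 3.2 Stability

Suppose $\mathcal R_{\tilde n}$ has a minimizer $s_{\tilde n}\in V$ for each $0\le\tilde n\le n_1$. We measure the departures from neutrality and from condition 2 by
$$
\omega=\sup_{0\le\tilde n\le n_1}\inf_{a\in\mathbb R}\|s_{\tilde n}-T-a\|_\infty,\qquad
\delta=\sup_{Z,w}\big|(P_{\rm syn}-Q)[Z\,w(T)]\big|.
$$
Here $Z\in V$ satisfies $\|Z\|_\infty\le1$, and $w$ is 1-Lipschitz with $|w|\le1$.

**Theorem 3 (Sharp Logarithmic Stability).** *Under Assumption 1, if $\|T\|_\infty\le B$ and $0<\omega\le1/2$, then*
$$
\delta\le C_B/\log(1/\omega),
$$
*where $C_B$ depends only on $B$. Conversely, there are a fixed one-dimensional problem with bounded $T$, a constant $c>0$ and a sequence of generators along which $\omega\to0$ and $\delta\ge c/\log(1/\omega)$.*

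The bound does not involve the dimension of $V$. Its sharpness shows that a mismatch of size $\delta$ may move the slopes by only $e^{-c/\delta}$.

## 4 Perfect Augmentation under Elliptical Models

Now let $P_{\rm syn}=P_1$ and let the scores be affine on $\mathbb R^d$. The fit depends on the sample sizes through $\rho=(n_1+\tilde n)/n_0$. Write $s_\rho$ for the minimizer of $P_0[\ell(s)]+\rho P_1[\ell(-s)]$.

**Assumption 2 (Elliptical Classes).** Under $P_i$, we have $X=\mu_i+\Sigma_i^{1/2}\xi_i$ with $\Sigma_i\succ0$. The vector $\xi_i$ is spherically symmetric, with a positive density and a finite first moment. Also $\Delta=\mu_1-\mu_0\ne0$.

The laws of $\xi_0$ and $\xi_1$ may differ. Call the pair *aligned* if $\Sigma_0^{-1}\Delta$ and $\Sigma_1^{-1}\Delta$ are parallel. The Anderson–Bahadur arc is
$$
w_t=\{(1-t)\Sigma_0+t\Sigma_1\}^{-1}\Delta,\qquad 0\le t\le1 .
$$

### 4.1 The Path of Rankings

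**Theorem 4 (Monotone Sweep and Single Crossing).** *Let Assumption 2 hold. If the pair is aligned, all $s_\rho$ induce the same ranking. Otherwise the following hold.*

*(a) The slope of $s_\rho$ is a positive multiple of $w_{t(\rho)}$, where $t:(0,\infty)\to(0,1)$ is a continuous increasing bijection.*

*(b) For $\rho<\rho'$ there is a recall $r_c\in(1/2,1)$ such that $s_{\rho'}$ has strictly lower precision than $s_\rho$ at recalls in $(0,r_c)$, and strictly higher precision at recalls in $(r_c,1)$.*

That the slope lies somewhere on the arc follows from a standard conditional-mean argument (compare Li and Duan, 1989). The new content is that the arc is covered exactly once. As a result, perfect augmentation never improves the top half of the recall range.

The Gaussian and $t_5$ designs in Section 5.2 of Ma, Lyu and Zhang (2026) are aligned. Their population curves under oracle augmentation are therefore exactly flat, although the $t_5$ model is misspecified.

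### 4.2 Gaussian Classes

Let $\mathrm{AUC}_{\rm lin}$ be the largest AUROC of an affine score. Define
$$
w=(\Sigma_0+\Sigma_1)^{-1}\Delta,\qquad \gamma_i=w^\top\Sigma_iw,\qquad \psi(\gamma)=e^{-\gamma/2}\,\mathbb E\,\mathrm{sech}(\sqrt\gamma\,N).
$$

**Theorem 5 (The AUROC-Optimal Synthetic Size).** *Suppose the classes are Gaussian and not aligned. Then $\mathrm{AUC}(s_\rho)$ increases strictly up to*
$$
\rho^*=\psi(\gamma_0)/\psi(\gamma_1)
$$
*and decreases strictly afterwards. Moreover, $\mathrm{AUC}(s_{\rho^*})=\mathrm{AUC}_{\rm lin}$.*

The best synthetic size is thus $\max\{n_0\rho^*-n_1,0\}$. Since $\psi$ is strictly decreasing, one should go past full balance exactly when $\gamma_1>\gamma_0$. For linear discriminant analysis, by contrast, full balance is always optimal.

**Theorem 6 (The Price of Full Balancing).** *For all Gaussian classes satisfying Assumption 2,*
$$
\Phi^{-1}(\mathrm{AUC}(s_1))\ge\Phi^{-1}(\mathrm{AUC}_{\rm lin})/\sqrt2 ,
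$$
*and the constant is best possible. The raw fit has no such guarantee: for every $\epsilon>0$ there are Gaussian classes with $\mathrm{AUC}(s_1)>1-\epsilon$ and $\mathrm{AUC}(s_\rho)<1/2+\epsilon$ for all small $\rho$.*

**Theorem 7 (AUROC against Precision).** *Suppose the classes are Gaussian and not aligned, with $\Sigma_1\succeq\Sigma_0$. There is $\bar\pi>0$ such that, whenever $\pi_1<\bar\pi$, both $\mathrm{AUPRC}(s_\rho)$ and $\mathrm F_1^*(s_\rho)$ are strictly decreasing on $0<\rho<\infty$.*

Here $\rho^*\ge1$. So every step from the raw data to full balance raises AUROC while lowering AUPRC and $\mathrm F_1^*$. Ma, Lyu and Zhang (2026) observed the AUROC–AUPRC conflict in a mixture simulation. That mixture is not elliptical, but Theorem 7 shows that the conflict needs neither sampling noise nor generator error.

## 5 Discussion

Whether augmentation is only a threshold shift is decided by comparing the generator with the minority law implied by the raw fit. For a perfect generator, this comparison is a test of multicalibration.

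The results have three limitations. The synthetic data enter through their law, so sampling noise in the synthetic draws is not analyzed. Theorem 2 concerns shifts of the score; a ranking can also survive a rescaling, and we classify that weaker invariance only for perfect augmentation of elliptical classes. Finally, Section 4 does not extend as it stands to general distributions, because its proofs rely on linear conditional means.

## References

- Anderson, J. A. (1972). Separate sample logistic discrimination. *Biometrika* 59.
- Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Duren, P. (1970). *Theory of $H^p$ Spaces*. Academic Press.
- Fithian, W. and Hastie, T. (2014). Local case-control sampling. *Ann. Statist.* 42.
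- Glasserman, P. and Li, M. (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Hassanat, A., Tarawneh, A. and Altarawneh, G. (2026). Synthetic minority data is redundant or invalid. arXiv:2607.20787.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration. *ICML*.
- Jin, Y. et al. (2024). Ultra-imbalanced classification guided by statistical information. arXiv:2409.04101.
- Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.
- Ma, Z., Lyu, P. and Zhang, A. R. (2026). When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053.
- Ma, Z. and Zhang, A. R. (2026). Synthetic augmentation in imbalanced learning. arXiv:2601.16120.
- Owen, A. (2007). Infinitely imbalanced logistic regression. *JMLR* 8.
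- Prentice, R. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Su, J. and Liu, J. (1993). Linear combinations of multiple diagnostic markers. *JASA* 88.
- van den Goorbergh, R., van Smeden, M., Timmerman, D. and Van Calster, B. (2022). The harm of class imbalance corrections for risk prediction models. *JAMIA* 29.
- Xie, Y. and Manski, C. (1989). The logit model and response-based samples. *Sociol. Methods Res.* 17.
- Xue, J.-H. and Hall, P. (2015). Why does rebalancing class-unbalanced data improve AUC for linear discriminant analysis? *IEEE TPAMI* 37.

# Supplementary Materials

Write $S=P_{\rm syn}$ and $\lambda=\tilde n/n_1$. Since $\ell(-u)=\ell(u)-u$,
$$
\mathcal R_{\tilde n}(s)=M[\ell(s)]-n_1P_1[s]+\tilde nS[\ell(-s)].
$$
For a finite signed measure $\zeta$ on $[0,1]$, put $H_\zeta(z)=\int(1+zu)^{-1}\zeta(du)$. The following lemma is proved in Section S3.

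**Lemma S1 (Inversion).**

*(a) If $H_\zeta$ vanishes on a countable set $\mathcal Z\subset(0,\infty)$ with $\sum_{z\in\mathcal Z}(1+z)^{-1}=\infty$, then $\zeta=0$.*

*(b) Fix a compact interval $I\subset(0,1)$, a complex neighborhood $U$ of $I$, and constants $z_0\in(0,1]$ and $C_0$. There are $C,\gamma>0$ with the following property. Suppose $\zeta$ is carried by $I$, has total variation at most $C_0$, and satisfies $|H_\zeta|\le C_0\epsilon$ on $[z_0/2,z_0]$, where $0<\epsilon\le1/2$. Then:*

- *$|\zeta[f]|\le C/\log(1/\epsilon)$ if $f$ is 1-Lipschitz and bounded by 1 on $I$;*
- *$|\zeta[f]|\le C\epsilon^\gamma$ if $f$ is analytic and bounded by 1 on $U$.*

## S1 Proofs of Theorems

### Proof of Theorem 1

Let $a=\log(1+\lambda)$. Since $\tilde nQ=\lambda pM$,
$$
\mathcal R_{\tilde n}(s+a)=\mathcal R_0(s)+M[G(s)]-n_1a,\qquad G(s)=\ell(s+a)-\ell(s)+\lambda p\,\ell(-s-a).
$$
At a fixed $x$, with $u=\sigma(s)$,
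$$
G'(s)=\frac{\lambda(1-u)(u-p)}{1+\lambda u}.
$$
So $G$ is uniquely minimized pointwise at $s=T$. The score $T$ also minimizes $\mathcal R_0$, and $s\mapsto s+a$ is a bijection of $\mathcal S$. ∎

### Proof of Theorem 2

**Step 1: the shift equation.** By convexity and dominated convergence, $s\in V$ minimizes $\mathcal R_{\tilde n}$ if and only if
$$
M[Z\sigma(s)]-n_1P_1[Z]-\tilde nS[Z\sigma(-s)]=0\qquad\text{for all }Z\in V. \tag{S1}
$$
At $\tilde n=0$ this gives $n_1P_1[Z]=M[Zp]$. For $z>-1$, define
$$
k_z=\frac{1-p}{1+zp}.
$$
The score $s=T+\log(1+z)$ satisfies $\sigma(-s)=k_z$ and $\sigma(s)-p=zpk_z$. For this score, the left side of (S1) equals
$$
n_1\big\{zQ[Zk_z]-\lambda S[Zk_z]\big\}. \tag{S2}
$$
As $k_z$ is a bounded function of $T$, taking $z=\lambda$ shows that 2 implies 3. Clearly 3 implies 1. From now on, assume 1.

**Step 2: eliminating the size.** Each $\tilde n\in\mathcal N$ has a $z$ at which (S2) vanishes for all $Z$. Taking $Z=1$ gives $z>0$ and
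$$
\lambda=\lambda(z):=zQ[k_z]/S[k_z].
$$
So distinct sizes give distinct values of $z$. Let $\mathcal Z$ be the set of these values. Taking $Z=T$ gives
$$
D(z):=S[Tk_z]\,Q[k_z]-S[k_z]\,Q[Tk_z]=0,\qquad z\in\mathcal Z. \tag{S3}
$$

We claim that $z\le C(1+\lambda(z))$ on $\mathcal Z$ for some $C$. If not, then $z\to\infty$ and $\lambda(z)/z\to0$ along a sequence in $\mathcal Z$. We have $zk_z\uparrow e^{-T}$ and $Q[e^{-T}]=n_0/n_1$. Because $\lambda(z)/z=Q[zk_z]/S[zk_z]$, it follows that $S[zk_z]\to\infty$.

For every $L>0$,
$$
Tzk_z\le-Lzk_z+(T+L)_+e^{-T}\le-Lzk_z+e^L .
$$
Hence $S[Tk_z]/S[k_z]\to-\infty$. By dominated convergence, however, $Q[Tk_z]/Q[k_z]$ tends to the finite number $M[(1-p)T]/n_0$. This contradicts (S3). The claim follows, and therefore $\sum_{z\in\mathcal Z}(1+z)^{-1}=\infty$.

**Step 3: a positive kernel.** Let $\mu$ and $\nu$ be the images of $(1-p)S$ and $(1-p)Q$ under $x\mapsto p(x)$. Then
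$$
D(z)=\iint\frac{\operatorname{logit}u-\operatorname{logit}v}{(1+zu)(1+zv)}\,\mu(du)\,\nu(dv).
$$
Define the symmetric kernel
$$
\kappa(u,v)=\frac{\operatorname{logit}u-\operatorname{logit}v}{u-v}=\int_0^1\operatorname{logit}'\{v+\tau(u-v)\}\,d\tau\ \ge\ 4,
$$
using the integral formula on the diagonal.

This kernel is integrable under $\mu\otimes\nu$. Indeed, $\sigma'(y+h)\ge\sigma'(y)e^{-|h|}$ gives $|\sigma(x)-\sigma(y)|\ge\sigma'(y)(1-e^{-|x-y|})$, and so
$$
\kappa(u,v)\,v(1-v)\le1+|\operatorname{logit}u-\operatorname{logit}v|.
$$
The measure $\nu$ is the image of $p(1-p)M/n_1$, and $T$ is integrable under both $S$ and $M$.

We may therefore define a finite signed measure $\xi$ by
$$
\xi[f]=\iint\kappa(u,v)\{f(u)-f(v)\}\,\mu(du)\,\nu(dv). \tag{S4}
$$
Taking $f(u)=(1+zu)^{-1}$ gives the identity
$$
H_\xi(z)=-zD(z). \tag{S5}
$$
By (S3) and Lemma S1(a), $\xi=0$.

**Step 4: the maximum principle.** Write $|\mu|,|\nu|$ for the total masses and $\bar\mu,\bar\nu$ for the normalized measures. By the Hahn decomposition, choose $A$ such that $\bar\mu\ge\bar\nu$ on $A$ and $\bar\mu\le\bar\nu$ on $A^c$. Symmetry of $\kappa$ gives
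$$
\xi(A)=\iint_{A\times A^c}\kappa(u,v)\{\mu(du)\nu(dv)-\nu(du)\mu(dv)\}.
$$
The measure in braces is nonnegative on $A\times A^c$, with mass $|\mu||\nu|\{\bar\mu(A)-\bar\nu(A)\}$. Therefore
$$
0=\xi(A)\ge4|\mu||\nu|\{\bar\mu(A)-\bar\nu(A)\},
$$
which forces $\bar\mu=\bar\nu$. Dividing by $1-u$ shows that the laws of $p$ under $S$ and $Q$ are proportional. Both are probability laws, so they are equal.

**Step 5: conclusion.** We now have $S[k_z]=Q[k_z]$, so $\lambda(z)=z$. Fix $Z\in V$, and let $\zeta_Z$ be the image of $Z(1-p)(S-Q)$ under $p$. By (S2), $H_{\zeta_Z}$ vanishes on $\mathcal Z$. Lemma S1(a) gives $\zeta_Z=0$, and dividing by $1-u$ gives condition 2. ∎

### Proof of Theorem 3

**Upper bound.** All constants depend only on $B$. Since $\delta\le2$, we may assume that $\omega$ is small. The function $p$ takes values in $I=[\sigma(-B),\sigma(B)]$, and $M[1]/n_1=Q[1/p]\le1+e^B$. Choose $z_0\in(0,1]$, depending only on $B$, such that $\lambda(z)\le1$ for $0\le z\le z_0$.

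Fix such a $z$ and set $\tilde n=n_1\lambda(z)$. Choose $a$ with $\|s_{\tilde n}-T-a\|_\infty\le\omega$. Both $s_{\tilde n}$ and $T+\log(1+z)$ satisfy (S1) for $Z=1$, and that expression is strictly increasing in the score. Hence $|a-\log(1+z)|\le\omega$, and the two scores differ by at most $2\omega$. Comparing (S1) with (S2) yields
$$
\big|zQ[Zk_z]-\lambda(z)S[Zk_z]\big|\le C\omega\|Z\|_\infty,\qquad0\le z\le z_0. \tag{S6}
$$
We have $zD(z)=S[k_z]\{\lambda(z)S[Tk_z]-zQ[Tk_z]\}$. So (S5) and (S6) give $|H_\xi|\le C\omega$ on $[0,z_0]$.

Choose a small convex complex neighborhood $U$ of $I$, bounded away from $0$ and $1$, on which $\operatorname{Re}\operatorname{logit}'\ge2$. For $v\in I$, the function $\kappa(\cdot,v)$ is then analytic and uniformly bounded on $U$, with real part at least 2.

Let $g$ be analytic and bounded on $U$, with $\nu[g]=0$. Put
$$
m(u)=\int\kappa(u,v)\,\nu(dv),\qquad \Pi f(u)=\frac1{m(u)}\int\kappa(u,v)f(v)\,\nu(dv).
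$$
On $I$, the Markov kernel $\Pi$ has invariant law proportional to $m\nu$ and satisfies $\Pi(u,\cdot)\ge c\bar\nu$. It therefore contracts oscillations by the factor $1-c$. The function $g/m$ has invariant mean zero, so $f=\sum_{j\ge0}\Pi^j(g/m)$ converges uniformly, with $\sup_I|f|\le C\sup_I|g|$.

The equation $f=g/m+\Pi f$ extends $f$ analytically to $U$, with $\sup_U|f|\le C\sup_U|g|$. By (S4), $\xi[f]=\mu[m(f-\Pi f)]=\mu[g]$. Lemma S1(b) now gives
$$
|\mu[g]|\le C\omega^\gamma\sup_U|g| .
$$

Apply this to $(1-u)^{-1}$ and to $(1+zu)^{-1}$, each centered under $\bar\nu$. We obtain
$$
1=\frac{|\mu|}{|\nu|}+O(\omega^\gamma),\qquad S[k_z]=\frac{|\mu|}{|\nu|}Q[k_z]+O(\omega^\gamma).
$$
Thus $\lambda(z)=z\{1+O(\omega^\gamma)\}$. We may assume $\gamma\le1$. For $\|Z\|_\infty\le1$, (S6) then gives $|H_{\zeta_Z}|\le C\omega^\gamma$ on $[z_0/2,z_0]$.

Finally,
$$
(S-Q)[Zw(T)]=\int\frac{w(\operatorname{logit}u)}{1-u}\,\zeta_Z(du),
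$$
and the integrand is bounded and Lipschitz on $I$. Lemma S1(b), with $\epsilon=\omega^\gamma$, proves the bound.

**Sharpness.** On $\mathcal X=[-1,1]$, let $P_1$ be uniform and let $P_0$ have density proportional to $e^{-x}$. Fix $n_0,n_1$ and let $V$ be the affine functions. Then $T=x+\text{const}$ and $Q=P_1$.

Let $S$ be the normalized $j$-point Gauss–Legendre rule. It is a probability measure that agrees with $Q$ on polynomials of degree at most $2j-1$. The distance to the nodes, capped at 1, has mean zero under $S$ and mean at least $1/(4j)$ under $Q$. Hence $\delta\ge1/(4j)$.

For $Z\in\{1,x\}$ and $0\le\lambda\le1$, the functions $Zk_\lambda$ are analytic and uniformly bounded on a fixed complex neighborhood of $[-1,1]$. Polynomial approximation gives $|(Q-S)[Zk_\lambda]|\le Ce^{-cj}$. By (S2), the gradient of the risk at $T+\log(1+\lambda)$ is $O(e^{-cj})$.

The risk is convex, and its Hessian is bounded below on bounded parameter sets by that of $\mathcal R_0$. Therefore $\omega\le Ce^{-cj}$ for large $j$. Theorem 2 gives $\omega>0$, and so $\delta\ge c'/\log(1/\omega)$. ∎

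### Proof of Theorem 4

**Step 1: the fit lies on the arc.** Both densities are positive, so the risk is strictly convex and coercive. Its minimizer is unique and continuous in $\rho$. The first-order conditions say that
$$
P_0[\sigma(s)]=\rho P_1[\sigma(-s)],\qquad \frac{P_0[X\sigma(s)]}{P_0[\sigma(s)]}=\frac{P_1[X\sigma(-s)]}{P_1[\sigma(-s)]}=:\bar x. \tag{S7}
$$
The slope $\beta$ is nonzero because $\Delta\ne0$.

Write $\|\beta\|_i=(\beta^\top\Sigma_i\beta)^{1/2}$, $b_i=\|\beta\|_i$ and $m_i=P_i[s]$. Let $U_i$ be the first coordinate of $\xi_i$. Spherical symmetry gives
$$
\mathbb E_{P_i}[X\mid s]=\mu_i+\Sigma_i\beta\,(s-m_i)/b_i^2 .
$$
Consequently
$$
\bar x=\mu_0+\theta_0\frac{\Sigma_0\beta}{b_0}=\mu_1-\theta_1\frac{\Sigma_1\beta}{b_1}, \tag{S8}
$$
where
$$
\theta_0=\frac{\mathbb E[U_0\sigma(m_0+b_0U_0)]}{\mathbb E\,\sigma(m_0+b_0U_0)},\qquad
\theta_1=\frac{\mathbb E[U_1\sigma(-m_1+b_1U_1)]}{\mathbb E\,\sigma(-m_1+b_1U_1)}.
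$$
Both are positive because $\sigma$ is increasing. With $h_i=\theta_i/b_i$, equation (S8) reads $\Delta=(h_0\Sigma_0+h_1\Sigma_1)\beta$. So $\beta$ is a positive multiple of $w_t$, where $t=h_1/(h_0+h_1)$ is continuous in $\rho$.

If the pair is aligned, all $w_t$ have the same direction, which proves the first assertion. Assume now that it is not. Then $\Sigma_0w_t$ and $\Sigma_1w_t$ are linearly independent, since otherwise both would be parallel to $\Delta$. For the same reason, distinct values of $t$ give distinct directions.

**Step 2: injectivity.** Suppose two weights give the same $t$. By linear independence, (S8) determines $\theta_0$, $\theta_1$ and $\bar x$ from $t$. Put $W=w_t^\top(X-\bar x)$. The two fits have the form $y+bW$ and $y'+b'W$ with $b,b'>0$, and both satisfy
$$
P_0[W\sigma(y+bW)]=0,\qquad P_1[(-W)\,\sigma(-y+b(-W))]=0 .
$$

For any nondegenerate integrable $W$, the function $\mathbb E[W\sigma(y+bW)]/\sigma(y)$ is strictly increasing in $b$. It is strictly decreasing in $y$, because the $y$-derivative of $\sigma(y+x)/\sigma(y)$ has the sign of $-x$.

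If $b'>b$, the first equation therefore forces $y'>y$, while the second forces $-y'>-y$. This is impossible. By symmetry $b=b'$, and then $y=y'$. The first equation in (S7) shows that the two weights coincide.

**Step 3: the endpoints.** As $\rho\to0$, we have $P_0[\sigma(s_\rho)]\le\rho\to0$. Since $P_1\ll P_0$, it follows that $\sigma(-s_\rho)\to1$ in $P_1$-probability, and hence $\bar x\to\mu_1$. Thus $h_1\Sigma_1\beta\to0$ while $h_0\Sigma_0\beta\to\Delta$, which gives $t\to0$. By symmetry, $t\to1$ as $\rho\to\infty$. With continuity and injectivity, this proves (a).

**Step 4: single crossing.** Put $v_t=w_t/(w_t^\top\Delta)$ and $\tau_i(t)=\|v_t\|_i$. The vector $v_t$ uniquely minimizes $(1-t)\|v\|_0^2+t\|v\|_1^2$ subject to $v^\top\Delta=1$. For $t<t'$, the affine function
$$
F(x)=(1-x)\{\tau_0(t')^2-\tau_0(t)^2\}+x\{\tau_1(t')^2-\tau_1(t)^2\}
$$
therefore satisfies
$$
F(t)>0>F(t'). \tag{S9}
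$$
In particular $F(0)>0>F(1)$. So $\tau_0$ is strictly increasing and $\tau_1$ is strictly decreasing.

At recall $r=\mathbb P(U_1>z)$, the false-positive rate is
$$
q=\mathbb P(U_0>A+Bz),\qquad A=1/\tau_0,\quad B=\tau_1/\tau_0. \tag{S10}
$$
Both $A$ and $B$ decrease strictly in $t$. The lines $A+Bz$ for two values of $t$ thus meet at a single point $z_c<0$. For $z>z_c$, the larger $t$ has the larger $q$, and for $z<z_c$ it has the smaller. Since $U_1$ is symmetric, $r_c=\mathbb P(U_1>z_c)>1/2$. ∎

### Proof of Theorem 5

A slope $v$ with $v^\top\Delta=1$ has
$$
\Phi^{-1}(\mathrm{AUC})=(\|v\|_0^2+\|v\|_1^2)^{-1/2}.
$$
This is maximized by $v_{1/2}$. By (S9), $F(1/2)<0$ when $t<t'\le1/2$, and $F(1/2)>0$ when $1/2\le t<t'$. So AUROC increases strictly up to $t=1/2$ and then decreases strictly. By Theorem 4(a), it remains to find a weight at which $t=1/2$.

Take $s(x)=2w^\top(x-\mu_0)-2\gamma_0$. Since $w^\top\Delta=\gamma_0+\gamma_1$, we have $s\sim N(-2\gamma_0,4\gamma_0)$ under $P_0$ and $-s\sim N(-2\gamma_1,4\gamma_1)$ under $P_1$.

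The $N(-2\gamma,4\gamma)$ density is $e^{-x/2-\gamma/2}$ times the $N(0,4\gamma)$ density. Also, $\sigma(x)e^{-x/2}=\frac12\mathrm{sech}(x/2)$ is even. Hence
$$
P_0[\sigma(s)]=\tfrac12\psi(\gamma_0),\qquad P_1[\sigma(-s)]=\tfrac12\psi(\gamma_1),\qquad P_0[s\sigma(s)]=P_1[s\sigma(-s)]=0 .
$$
By the conditional-mean formula, the two weighted means in (S7) are $\mu_0+\Sigma_0w$ and $\mu_1-\Sigma_1w$. These are equal. So $s$ satisfies (S7) at $\rho=\rho^*$. ∎

### Proof of Theorem 6

**The guarantee.** At $\rho=1$, (S7) says that
$$
g(u)=\sigma(-m_1+b_1u)-\sigma(m_0+b_0u)
$$
has $\mathbb Eg(N)=0$. If $b_1>b_0$, then $g(u)$ has the sign of $u-u_0$ for some $u_0$. Thus $\mathbb E[Ng(N)]=\mathbb E[(N-u_0)g(N)]>0$, and $\theta_1>\theta_0$. The case $b_1<b_0$ is symmetric, and $b_1=b_0$ gives $\theta_1=\theta_0$.

Let $v=\beta/(\beta^\top\Delta)$, $\tau=(\|v\|_0,\|v\|_1)$ and $\theta=(\theta_0,\theta_1)$. The positive vectors $\theta$ and $\tau$ are ordered in the same way, so the angle between them is at most $\pi/4$. Taking the inner product of (S8) with $v$ gives
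$$
1=\theta^\top\tau\ge\|\theta\|\,\|\tau\|/\sqrt2 .
$$
For any $v'$ with $v'^\top\Delta=1$, (S8) and Cauchy–Schwarz give
$$
1\le\theta_0\|v'\|_0+\theta_1\|v'\|_1\le\|\theta\|\,(\|v'\|_0^2+\|v'\|_1^2)^{1/2}.
$$
Hence $\Phi^{-1}(\mathrm{AUC}_{\rm lin})\le\|\theta\|\le\sqrt2/\|\tau\|$, as claimed.

**Sharpness.** Fix $0<\epsilon<1$ and take
$$
\mu_0=0,\qquad \Delta=D\begin{pmatrix}1+\epsilon\\1\end{pmatrix},\qquad
\Sigma_0=\begin{pmatrix}\epsilon^2&\epsilon\\ \epsilon&1+\epsilon^2\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}1&0\\0&\epsilon^2\end{pmatrix}.
$$
Then $\Delta/D=\Sigma_0e_1/\|e_1\|_0+\Sigma_1e_1/\|e_1\|_1$. By Cauchy–Schwarz,
$$
J(\beta):=\frac{\beta^\top\Delta}{\|\beta\|_0+\|\beta\|_1}\le D,
$$
with equality only for positive multiples of $e_1$.

An affine score with slope $\beta$, thresholded at zero, has error at least $\bar\Phi(J(\beta))$ in one of the classes. Its risk at $\rho=1$ is therefore at least $(\log2)\,\bar\Phi(J(\beta))$.

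For comparison, consider $s=(D/\epsilon)(x_1-D\epsilon)$. Under $P_0$, $s$ is distributed as $D(N-D)$. Under $P_1$, $-s$ is distributed as $D(N-D)/\epsilon$. The inequality $\ell(u)\le e^{hu}/h$, valid for $0<h\le1$, bounds the risk of this score by $(1+1/\epsilon)e^{-D^2/2}$.

As $D\to\infty$, the fitted slope must therefore satisfy $J(\beta)/D\to1$, so its direction tends to $e_1$. It follows that
$$
\Phi^{-1}(\mathrm{AUC}(s_1))/D\to(1+\epsilon)/\sqrt{1+\epsilon^2}.
$$
For the slope $(1,1)$, the same ratio equals $(2+\epsilon)/\sqrt{2+2\epsilon+3\epsilon^2}$. As $\epsilon\to0$, these two quantities tend to $1$ and $\sqrt2$.

**The raw fit.** Take $\Sigma_0=I$, $\Sigma_1=\mathrm{diag}(1,L)$ with $L>1$, and $\Delta=(D,D)$. By Theorem 4, $\mathrm{AUC}(s_\rho)\to\Phi(2D/\sqrt{3+L})$ as $\rho\to0$. The slope $e_1$ has AUROC $\Phi(D/\sqrt2)$, so $\mathrm{AUC}(s_1)\ge\Phi(D/2)$. Take $D$ large, and then $L$ large. ∎

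### Proof of Theorem 7

In (S10), $r=\bar\Phi(z)$ and $q=\bar\Phi(x)$, where $x=A+Bz$. Since $\Sigma_1\succeq\Sigma_0$, the pair $(A,B)$ stays in a compact rectangle $[A_-,A_+]\times[B_-,B_+]$ with $A_->0$ and $B_-\ge1$. Both coordinates decrease strictly in $\rho$. Let $h=\phi/\bar\Phi$ be the normal hazard, which is strictly increasing and at most $1+|x|$.

**AUPRC.** It is strictly increasing in $A$. It therefore suffices to show that its $B$-derivative is positive on the rectangle for large $K$. We have
$$
K\,\partial_B\mathrm{AUPRC}=\int zW_K(z)\,\phi(z)\,dz,\qquad W_K=\frac{r\,\phi(x)}{(r/K+q)^2}.
$$
The bound $W_K\le Kh(x)/4$ justifies differentiating under the integral. As $K\to\infty$, $W_K$ increases to $W_\infty=(r/q)\,h(x)$.

The ratio $\bar\Phi(z)/\bar\Phi(A+z)$ increases in $z$, because its logarithmic derivative is $h(A+z)-h(z)$. Moreover, $x\ge A+z$ for $z>0$, and $x\le A+z$ for $z<0$. Hence $W_\infty(z)-W_\infty(0)$ has the sign of $z$. In particular,
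$$
K\,\partial_B\mathrm{AUPRC}\ge\int_0^\infty zW_K(z)\,\phi(z)\,dz-\frac{W_\infty(0)}{\sqrt{2\pi}} .
$$
The right side is continuous in $(A,B)$ and increasing in $K$. By monotone convergence, its limit is strictly positive at every point. By compactness, it is positive on the whole rectangle for all large $K$.

**Best-threshold $\mathrm F_1$.** For $z<0$ we have $q\ge\bar\Phi(A_+)$, so $K\mathrm F_1\le2/\bar\Phi(A_+)$. Choose $z_1>0$ with
$$
\bar\Phi(z_1)/\bar\Phi(A_-+z_1)>1/\bar\Phi(A_+).
$$
At $z_1$, uniformly on the rectangle and for large $K$,
$$
K\mathrm F_1\ge\frac{2\bar\Phi(z_1)}{2/K+\bar\Phi(A_-+z_1)}>\frac2{\bar\Phi(A_+)} .
$$
Also $\mathrm F_1\to0$ as $z\to\infty$. So the supremum is attained at some $z\ge0$, that is, at a recall in $(0,1/2]$. For $\rho<\rho'$, Theorem 4(b) shows that $s_\rho$ does strictly better than $s_{\rho'}$ at the recall that is optimal for $s_{\rho'}$. ∎

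## S2 Proofs of Examples and Corollaries

### Proof of Corollary 1

For bounded measurable $w$,
$$
n_1(P_1-Q)[Zw(T)]=(n_0+n_1)\,\mathbb E[(Y-p)Zw(T)].
$$
So condition 2 of Theorem 2 is exactly (1). Taking $Z=1$ in (1) gives $\mathbb E[Y\mid T]=p\in(0,1)$. Taking $Z=s$ then gives $\mathbb E[s\mid T,Y]=\mathbb E[s\mid T]$. Conditional Jensen's inequality within each class finishes the proof. ∎

### Proof of Example 1

The score $T=X_1-\frac12+\log(n_1/n_0)$ is the true log-odds given $X_1$, and $\mathbb E[X_2\mid X_1,Y]=0$. So (1) holds for $Z=1,X_1,X_2$. Taking expectations in (1) shows that $T$ is the raw fit, and Corollary 1 applies. ∎

### Proof of Corollary 2

The law $Q$ charges every training point. It therefore charges the set where $T$ is below the smallest minority score. That set is disjoint from the convex hull of the minority sample, because $T$ is affine. So condition 2 fails with $Z=1$. ∎

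## S3 Proofs of Lemmas

### Proof of Lemma S1

For $\operatorname{Re}z>-1/2$ and $u\in[0,1]$, we have $|1+zu|\ge1/2$. Thus $H_\zeta$ is analytic and bounded on this half-plane. Its Taylor coefficients at zero are $(-1)^j\zeta[u^j]$.

(a) The positive real zeros $x_j$ of a nonzero bounded analytic function on the right half-plane satisfy the Blaschke condition $\sum_jx_j/(1+x_j^2)<\infty$ (Duren, 1970). The points $x=z+1/2$, for $z\in\mathcal Z$, violate this condition. Hence $H_\zeta\equiv0$. All moments of $\zeta$ vanish, and $\zeta=0$ by the Weierstrass theorem.

(b) By the two-constants theorem (Ransford, 1995), a function analytic on the half-plane, bounded by 1 there and by $\epsilon$ on a segment, is bounded by $\epsilon^{\gamma(z)}$ at $z$. Here $\gamma(z)>0$ is the harmonic measure of the segment. Applying this to $[z_0/2,z_0]$ gives $|H_\zeta|\le C\epsilon^{\gamma_1}$ on the circle $|z|=z_0/4$, for some $\gamma_1>0$. Cauchy's estimate then yields
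$$
|\zeta[u^j]|\le C(4/z_0)^j\epsilon^{\gamma_1}.
$$
By the Chebyshev expansion, the coefficients of a polynomial $q$ of degree at most $k$ have absolute sum at most $C^{k+1}\sup_I|q|$. Therefore, for some $C_1>1$,
$$
|\zeta[q]|\le C_1^{k+1}\epsilon^{\gamma_1}\sup_I|q| .
$$
Take $k=\lfloor c\log(1/\epsilon)\rfloor$, with $c>0$ small enough that $C_1^k\le\epsilon^{-\gamma_1/2}$.

By the theorems of Jackson and Bernstein (DeVore and Lorentz, 1993), some polynomial of degree at most $k$ approximates $f$ uniformly on $I$. The error is at most $C/(k+1)$ in the Lipschitz case, and at most $C\vartheta^k$ with $\vartheta<1$ in the analytic case. Adding $C_0$ times this error to the bound on $|\zeta[q]|$ proves both estimates. ∎
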